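\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Degree products and the query complexity\\ of finding a planted subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known graph $H$ with $k$ vertices and $m$ edges is planted in $G(n,1/2)$, and an algorithm of unlimited computational power inspects pairs of vertices one at a time. R\'acz and Schiffer determined the number of queries needed when $H$ is a clique, and asked what happens for other graphs.

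Assume that $k\le n^{1-\gamma}$ for a fixed $\gamma>0$ and that the average degree of $H$ is at least a certain power of $\log n$. We prove that for \emph{every} $d$-regular $H$, finding all but $o(m)$ of the planted edges takes $n^2/d^2+nk/d$ adaptive queries, up to logarithmic factors. For \emph{arbitrary} $H$ we obtain matching bounds in the model where only an unknown subgraph of $H$ is planted. Let $D_\alpha$ be the $\alpha$-quantile of the degree products $d_xd_y$ over the edges $xy$ of $H$. Then $\widetilde O(n(n+m)/D_\alpha)$ queries suffice to miss at most $(\alpha+o(1))m$ planted edges, while with $o(n(n+m)/D_\alpha)$ queries at least $(\alpha-o(1))m$ are missed in the worst case.
\end{abstract}

\section{Introduction}

Planted subgraph problems ask when a structure hidden in a random graph can be detected or located. R\'acz and Schiffer~\cite{RS} studied the planted clique problem when the scarce resource is access to the graph. They showed that, up to logarithmic factors, a clique of size $k$ takes $n^2/k^2$ adaptive edge queries to detect and $n^2/k^2+n$ to find. They asked how this changes when another graph is planted. We show that the cost of finding is governed by the products of the degrees at the two ends of the planted edges.

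Let $H=H_n$ be a graph with $k\le n$ vertices and $m\ge1$ edges, known to the algorithm. Let $\pi:V(H)\to[n]$ be a uniformly random injection and let $G_0\sim G(n,1/2)$ be independent of it. The input is
\[
G=G_0\quad\text{under }\p_0,\qquad\qquad G=G_0\cup\pi(H)\quad\text{under }\p_1 .
\]
A query reveals whether one pair is an edge of $G$. Queries may depend on earlier answers and on internal randomness, and computation is free.

The \emph{risk} of a test between $\p_0$ and $\p_1$ is the sum of its two error probabilities, and the test \emph{detects} $H$ if its risk is $o(1)$. An algorithm \emph{finds} $H$ if it outputs a copy $\wh H$ of $H$ in $K_n$ that, with probability $1-o(1)$, contains all but $o(m)$ edges of $\pi(H)$. Some errors must be allowed. For instance, in a power of a long cycle, exchanging two consecutive vertices replaces only two edges, so $G$ contains many equally likely copies.

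Write $d_x$ and $N(x)$ for the degree and neighborhood of $x$ in $H$. List the $m$ products $d_xd_y$, $xy\in E(H)$, in increasing order. For $\alpha\in(0,1]$ let $D_\alpha$ be entry number $\lceil\alpha m\rceil$, and let $D_0$ be the first entry. Also let
\[
\Lambda=\Lambda(H):=\max_x\sum_{y\in N(x)}d_y,\qquad\text{so that}\qquad D_0\le\Lambda\le D_1 .
\]
Throughout, $\log$ is in base $2$ and $\gamma\in(0,1)$ is fixed. We have not tried to optimize the powers of $\log n$. We begin with detection, whose analysis underlies that of finding.

\begin{theorem}[Detecting a planted subgraph]\label{thm:det}\leavevmode
\begin{enumerate}[(a)]
\item Suppose that $k\le n^{1-\gamma}$. There is $c=c(\gamma)>0$ such that every test making at most $cn^2/\Lambda$ adaptive queries has risk at least $1-o(1)$.
\item Suppose that $H$ has average degree at least $\log^{70}n$, and fix $\alpha\in[0,1)$. Then $H$ can be detected with $(n^2/D_\alpha)\log^{70}n$ nonadaptive queries.
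\end{enumerate}
\end{theorem}

The next two theorems are our main results.

\begin{theorem}[Finding a planted subgraph]\label{thm:find}\leavevmode
\begin{enumerate}[(a)]
\item Suppose that $k\le n^{1-\gamma}$. If an algorithm makes $o(n(n+m)/\Lambda)$ adaptive queries, then the expected number of planted edges in its output $\wh H$ is $o(m)$.
\item Suppose that $H$ has average degree at least $\log^{70}n$. Then $H$ can be found with
\[
\frac{n(n+m)}{D_0}\log^{70}n
\]
queries, made in three rounds.
\end{enumerate}
\end{theorem}

These bounds match up to logarithmic factors whenever $\Lambda/D_0$ is polylogarithmic. This includes all regular graphs, all biregular bipartite graphs, and all graphs whose degrees agree up to a polylogarithmic factor.

In a very irregular graph the easy edges may serve as landmarks for the hard ones, and the two bounds can be far apart. The gap closes if the algorithm cannot count on any particular edge being planted. In the \emph{partial planting model} the input is $G_0\cup\pi(F)$, where $F$ is a fixed subgraph of $H$ that the algorithm does not know. The output is still a copy $\wh H$ of $H$, and we count the edges of $\pi(F)$ that it misses. Averaging over a random $F$ covers the case where each planted edge is present with a probability larger than $1/2$, the example suggested in~\cite{RS}.

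\begin{theorem}[Finding a partially planted subgraph]\label{thm:partial}
Fix $\alpha\in(0,1]$ and let $q_\alpha:=n(n+m)/D_\alpha$.
\begin{enumerate}[(a)]
\item Suppose that $k\le n^{1-\gamma}$. There is $F\subseteq H$ such that every algorithm making $o(q_\alpha)$ adaptive queries misses at least $(\alpha-o(1))m$ edges of $\pi(F)$ with probability $1-o(1)$. This holds even if the algorithm knows $F$.
\item Suppose that $H$ has average degree at least $\log^{70}n$. There is a three-round algorithm making $q_\alpha\log^{70}n$ queries that, for every $F\subseteq H$, misses at most $(\alpha+1/\log n)m$ edges of $\pi(F)$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

In this model, then, the distribution of the degree products determines the whole tradeoff between queries and accuracy. Returning to the original model, we get the following picture for regular graphs.

\begin{corollary}[Phase diagram for regular graphs]\label{cor:reg}
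Let $H$ be any $d$-regular graph with $k\le n^{1-\gamma}$ and $d\ge\log^{70}n$. Up to logarithmic factors, the number of queries that is necessary and sufficient is
\begin{enumerate}[(a)]
\item $n^2/d^2$ to detect $H$, with or without adaptivity;
\item $n^2/d^2+nk/d$ to find $H$ adaptively;
\item $n^2/d$ to find $H$ nonadaptively.
\end{enumerate}
\end{corollary}

Thus a union of cliques, a power of a cycle and an expander with the same $k$ and $d$ are equally hard to find. Finding costs $1+m/n$ times as much as detection, up to logarithmic factors. The gap between the two that opens at $k=\sqrt n$ for cliques therefore opens at $m=n$ for regular graphs in general. If $m\ge n$ and $d=o(n)$, part~(b) remains true for all $k\le n$, including spanning graphs (see Lemma~\ref{lem:swap}).

Several questions remain. We do not determine the cost of finding a very irregular graph when all of its edges are known to be planted. Nor do we determine the logarithmic factors, or the cost of exact recovery when it is possible.

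After discussing motivation and related work, we prove the upper bounds in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:lb}.

\subsection{Motivation}

A pattern sought in a large network, such as a ring of overlapping groups, is often much sparser than a clique. Two convenient features of cliques are then lost.

First, a few known members of a clique suffice to test every other vertex. In a sparser pattern each known vertex is adjacent to only a small part of the rest, and its role in the pattern may be ambiguous.

Second, a clique can be detected almost as soon as a planted edge is queried, so the lower bound in~\cite{RS} only has to show that this does not happen. Such an argument cannot go beyond $n^2/m$ queries. For a $d$-regular graph, $n^2/d^2$ random queries already meet about $k/d$ planted edges. We must show that an adaptive algorithm cannot exploit them.

\subsection{Related work}

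The closest work is that of R\'acz and Schiffer~\cite{RS}, which followed the study of adaptive clique search in $G(n,1/2)$ by Feige, Gamarnik, Neeman, R\'acz and Tetali~\cite{FGNRT}. Huleihel, Mazumdar and Pal~\cite{HMP} sharpened the detection bounds of~\cite{RS} and extended them to a planted dense community. Huleihel~\cite{Hquery} gave query bounds for detecting general planted graphs, which match up to logarithmic factors for families such as complete bipartite graphs with large sides. Computationally efficient query algorithms for cliques are studied in~\cite{MAC,MVW}, and clique testing in worst-case graphs in~\cite{BS}.

When the whole graph is observed, detection of a general planted subgraph is treated in~\cite{EH} and recovery in~\cite{MNSSZ,LPRZ,Hrec}. We are not aware of earlier matching query bounds for finding general planted graphs, or general regular graphs.

Our algorithm keeps the plan of~\cite{RS}: locate planted vertices in a sample, then compare all vertices with them. It also uses graph cloning, an idea from~\cite{BBH}. Truncating a likelihood ratio is a standard device~\cite{AV}, and a truncation based on query degrees is used for nonadaptive algorithms in~\cite{MVW}. Lemma~\ref{lem:count} is a simple form of the counting lemma for jumbled graphs (see~\cite{CFZ}). Adaptivity is handled by the induction in Lemma~\ref{lem:pin}.

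\section{Algorithms}\label{sec:alg}

We work in the partial planting model, which includes the case $F=H$, and assume that $H$ has average degree at least $\log^{70}n$. Fix a threshold $D\ge1$ and set
\[
\ell=\lceil\log n\rceil,\qquad t=\ell^6,\qquad L=t^5\ell,\qquad\beta=1/10 .
\]
In the analysis we condition on $\pi$ and identify the vertices of $H$ with their images.

It is convenient to have fresh noise in each round. Let $\nu_0$ and $\nu_\beta$ be the laws of six independent signs with mean $0$ and mean $\beta$, respectively. Since $1.1^6<2$, the measure $2\nu_0-\nu_\beta$ is a probability measure. When a pair is first queried, draw six signs from $\nu_\beta$ if it is an edge and from $2\nu_0-\nu_\beta$ if it is not. The result has law $\nu_\beta$ for a planted pair and law $\nu_0$ for any other pair. We thus have query access to three arrays $X^1,X^2,X^3$, indexed by ordered pairs of distinct vertices. All entries are independent, with mean $\beta$ on edges of $F$ and mean $0$ elsewhere.

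\begin{lemma}[Greedy covering]\label{lem:greedy}
Let $P\subseteq\Omega$ be finite sets and let $(X_e)_{e\in\Omega}$ be independent signs with $\E X_e=\beta\one_{\{e\in P\}}$. Put $X(U)=\beta^{-1}\sum_{e\in U}X_e$. Let $\cF$ be a family of subsets of $\Omega$ of size at most $N$, with $\emptyset\in\cF$. Let $\Gamma$ be the maximum of $\big|X(U)-|U\cap P|\big|$ over all $U=U_1\setminus(U_2\cup\dots\cup U_t)$ with $U_i\in\cF$. Then
\[
\E\,\Gamma\le20\sqrt{tN\ln|\cF|}.
\]
Moreover, choose $C_1,\dots,C_t\in\cF$ in turn so that $C_i$ maximizes $X(C_i\setminus\bigcup_{j<i}C_j)$. Then every $C\in\cF$ has at most $|P|/t+2\Gamma$ elements of $P$ outside $\bigcup_iC_i$.
\end{lemma}

\begin{proof}
If $|\cF|=1$ then $\Gamma=0$. Otherwise $\Gamma$ is the largest absolute value among at most $|\cF|^t$ centered subgaussian variables with variance proxy $N/\beta^2$. Hence $\E\Gamma\le\beta^{-1}\sqrt{2N\ln(2|\cF|^t)}$, which gives the first claim. Some step $i$ covers at most $|P|/t$ new elements of $P$. Since $C$ was a candidate at that step, it then had at most $|P|/t+2\Gamma$ uncovered elements of $P$.
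\end{proof}

For a power of two $a$, let $V_a=\{x:a\le d_x<2a\}$, so that $|V_a|\le2m/a$. Call an ordered pair $(a,b)$ of powers of two \emph{relevant} if $L\le a,b\le n$ and $4ab>D$. There are at most $\ell^2$ relevant pairs. At most $2kL\le m/(4\ell)$ edges have an endpoint of degree below $2L$. Every other edge with $d_xd_y\ge D$ joins $V_a$ to $V_b$ for a relevant pair.

Fix a relevant pair, which we mostly omit from the notation, and put
\[
s=L/b,\qquad s'=L/a,\qquad\mu=Lm/(ab),\qquad\text{so that}\qquad ss'm=L\mu .
\]
Draw independent sets $S,S'\subseteq[n]$, keeping each vertex independently with probability $s$ and $s'$, respectively. Let $\vec E$ be the set of the $2m$ ordered edges of $H$. Let $R$ be the set of ordered edges of $F$ in $V_a\times V_b$, and write $R(U,U')=|R\cap(U\times U')|$. Let $\cE$ be the event that, for all relevant pairs,
\[
|V_a\cap S|\le2t\mu,\quad|V_b\cap S'|\le2t\mu,\quad|\vec E\cap(S\times S')|\le2tss'm,\quad|\vec E\cap([n]\times S')|\le2ts'm .
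\]
By Markov's inequality, $\p(\cE^c)\le4\ell^2/t=o(1)$.

Our candidates are images of small pieces of $H$. For a set $\Omega$ of ordered pairs, always with diagonal pairs removed, let $\cF(\Omega;r,r',N)$ consist of the subsets of $\Omega$ of size at most $N$ that have the form
\[
\{(\varphi(x),\psi(y)):x\in A,\ y\in B,\ xy\in E(H)\}.
\]
Here $A,B\subseteq V(H)$ satisfy $|A|\le r$ and $|B|\le r'$, and $\varphi:A\to[n]$ and $\psi:B\to[n]$ are arbitrary maps. The algorithm can list this family without knowing $\pi$ or $F$. It has at most $(n^2+1)^{r+r'}$ members, so
\begin{equation}\label{eq:entropy}
\ln|\cF(\Omega;r,r',N)|\le2\ell(r+r').
\end{equation}

\subsection{Detecting a planted subgraph}

Query $S\times S'$ for every relevant pair. The expected number of queries is at most $4\ell^2L^2n^2/D=4\ell^{64}n^2/D$. Here and below the algorithm gives up before exceeding its budget, which by Markov's inequality happens with probability $o(1)$.

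Apply Lemma~\ref{lem:greedy} to the array $X^1$ and the family $\cF_1=\cF(S\times S';2t\mu,2t\mu,2tss'm)$, with $P$ the set of planted pairs in $S\times S'$. By~\eqref{eq:entropy}, the corresponding error $\Gamma_1$ satisfies
\begin{equation}\label{eq:gamma}
\E\,\Gamma_1\le20\sqrt{t\cdot2tL\mu\cdot8\ell t\mu}=80\,ss'm/t .
\end{equation}
On $\cE$, the family $\cF_1$ contains $C^*=\vec E\cap((V_a\cap S)\times(V_b\cap S'))$, and $C^*\cap P=R\cap(S\times S')$.

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
Take $D=D_\alpha$. Declare that $H$ is present if $X^1(C)>ss'm/\ell^3$ for some relevant pair and some $C\in\cF_1$. By~\eqref{eq:gamma} and a union bound, under either hypothesis $\Gamma_1\le ss'm/\ell^3$ for all relevant pairs with probability $1-O(1/\ell)$. This bounds the error under $\p_0$.

Under $\p_1$ we have $F=H$, and some relevant pair has $|R|\ge(1-\alpha)m/(2\ell^2)$. Since $|R|\le|V_a||V_b|\le4m^2/(ab)$, the mean of $R(S,S')$ is
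\[
ss'|R|\ge L^2|R|^2/(4m^2)=\Omega(L^2/\ell^4).
\]
Its variance is at most $ss'|R|(1+2as'+2bs)\le5L\,ss'|R|$. By Chebyshev's inequality, $R(S,S')\ge ss'|R|/2$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, we have $C^*\in\cF_1$ and $X^1(C^*)\ge ss'|R|/2-\Gamma_1>ss'm/\ell^3$.
\end{proof}

\subsection{Finding a planted subgraph}

The first two rounds do not try to assign roles to vertices. They produce a short list of pairs that contains most of the planted edges with large degree product. The third round fits a single copy of $H$ to a sample from that list.

\begin{proof}[Proof of Theorems~\ref{thm:find}(b) and~\ref{thm:partial}(b)]
The first two rounds are run for all relevant pairs in parallel.
\begin{itemize}
\item \textbf{Round 1.} Query $S\times S'$ and run greedy covering with $X^1$ and $\cF_1$. Let $T\subseteq S'$ be the set of second coordinates of the covered pairs. Then $|T|\le2t^2\mu$.
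\item \textbf{Round 2.} Query $[n]\times T$ and run greedy covering with $X^2$ and
\[
\cF_2=\cF([n]\times T;\,2m/a,\,2t\mu,\,2ts'm).
\]
Let $K=K_{ab}$ be the set of first coordinates of the covered pairs. Then $|K_{ab}|\le2tm/a$.
\item \textbf{Round 3.} Let $\cL$ consist of the unordered pairs $\{u,v\}$ with $u\in K_{ab}$ and $v\in K_{ba}$ for some relevant $(a,b)$. Sample each pair of $\cL$ independently with probability $\theta=\ell^4k/m\le1$, and query it. Output a copy $\wh H$ of $H$ that maximizes the sum of $X^3_{uv}$ over its sampled edges, written with $u<v$.
\end{itemize}
Round~1 was counted above. Round~2 makes at most $8\ell^2t^2Lnm/D=8\ell^{45}nm/D$ queries. Since $|\cL|\le16\ell^2t^2m^2/D$, Round~3 makes at most $16\ell^{18}km/D$ queries in expectation. So a budget of $(n(n+m)/D)\log^{70}n$ suffices with probability $1-o(1)$.

We next bound the number of edges that the list loses. Fix a relevant pair. In Round~1 we have $\E|P|\le2ss'm$, so Lemma~\ref{lem:greedy} applied to $C^*$, together with~\eqref{eq:gamma}, gives
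\begin{equation}\label{eq:round1}
\E\big[\one_\cE\,R(S,S'\setminus T)\big]\le162\,ss'm/t .
\end{equation}
For Round~2, condition on $S$, $S'$ and $X^1$. On $\cE$, the family $\cF_2$ contains $\vec E\cap(V_a\times(V_b\cap T))$. Since $b\ge L$, we have $2m/a+2t\mu\le4ts'm/L$. By~\eqref{eq:entropy}, the error in Lemma~\ref{lem:greedy} therefore has mean at most $80s'm/t$. The planted pairs of this round lie in $[n]\times S'$, so their expected number is at most $2s'm$. Writing $K^c=[n]\setminus K$, we get
\begin{equation}\label{eq:round2}
\E\big[\one_\cE\,R(K^c,T)\big]\le162\,s'm/t .
\end{equation}

The sets $T$ and $K$ depend on the samples, so we control the sampling error vertex by vertex. Let
\[
\Sigma_1=\sum_{y\in V_b\cap S'}\big|R(S,\{y\})-sR([n],\{y\})\big|,\qquad
\Sigma_2=\sum_{x\in V_a}\big|R(\{x\},S')-s'R(\{x\},[n])\big| .
\]
Each term is the deviation of a binomial variable with variance at most $2L$. Hence $\E\Sigma_1\le2\mu\sqrt{2L}\le3ss'm/t$ and $\E\Sigma_2\le(2m/a)\sqrt{2L}\le3s'm/t$. Moreover,
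\begin{align*}
s'R(K^c,[n])&\le R(K^c,T)+R([n],S'\setminus T)+\Sigma_2\\
&\le R(K^c,T)+s^{-1}\big(R(S,S'\setminus T)+\Sigma_1\big)+\Sigma_2 .
\end{align*}
With~\eqref{eq:round1} and~\eqref{eq:round2}, this gives $\E[\one_\cE R(K^c,[n])]\le330m/t$.

An edge $xy$ of $F$ with $x\in V_a$ and $y\in V_b$ belongs to $\cL$ unless $x\notin K_{ab}$ or $y\notin K_{ba}$. Sum over the relevant pairs and apply Markov's inequality. With probability $1-o(1)$, at most $m/(4\ell)$ edges are lost in this way. Then $\cL$ contains all but $m_D+m/(2\ell)$ edges of $F$, where $m_D$ is the number of edges of $H$ with $d_xd_y<D$.

Finally, condition on $\cL$. The score of a fixed copy $H'$ in Round~3 is a sum of independent terms in $[-1,1]$. Its mean is $\beta\theta|E(H')\cap\cL\cap E(F)|$ and its variance is at most $\theta m$. By Bernstein's inequality, it deviates from its mean by more than $\beta\theta m/(8\ell)$ with probability $\exp(-\Omega(k\ell^2))$. There are at most $n^k$ copies, so with probability $1-o(1)$ none of them deviates this much. Comparing $\wh H$ with the true copy gives
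\[
|E(\wh H)\cap E(F)|\ge|\cL\cap E(F)|-m/(4\ell).
\]
Thus $\wh H$ misses at most $m_D+m/\log n$ edges of $F$. To finish, note that $m_D=0$ for $D=D_0$, and $m_D<\alpha m$ for $D=D_\alpha$ with $\alpha>0$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

In this section all of $H$ is planted, and $H$ may have isolated vertices. By conditioning on its randomness, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $q$ distinct queries $e_1,\dots,e_q$. The letters $s,t$ now denote times, and $j_t(u)$ is the number of pairs among $e_1,\dots,e_t$ that contain $u$.

We first treat the term $n^2/\Lambda$. Up to and including Lemma~\ref{lem:seed}, assume that $n$ is large in terms of $\gamma$ and that
\begin{equation}\label{eq:assume}
k\le n^{1-\gamma},\qquad q\le\xi^2n^2/\Lambda,\qquad\text{where }\xi=2^{-400/\gamma}/17 .
\end{equation}
Set $h=\lfloor\gamma\log n/100\rfloor$, $\kappa=n^{-\gamma/2}$ and $p=4\log n$. We will use the inequalities
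\begin{equation}\label{eq:degrees}
\frac{(2m)^2}{k}\le\sum_xd_x^2=\sum_x\sum_{y\in N(x)}d_y\le k\Lambda .
\end{equation}

Let $X_{uv}=1$ for edges of $G$, $X_{uv}=-1$ for nonedges, and $X_{uu}=0$. Write $X_t=X_{e_t}$. Under $\p_0$ we take $\pi$ independent of $G$, and $\E_\pi$ averages over $\pi$ alone. All norms are taken under $\p_0$. Call $t$ a \emph{hit} if $e_t\in\pi(H)$. Given $\pi$, the likelihood ratio of the first $t$ answers is
\[
Z_t=\prod_{\text{hits }s\le t}(1+X_s).
\]
That is, $\E_1f=\E_0\E_\pi[fZ_t]$ for every function $f$ of $\pi$ and the first $t$ answers.

A single vertex may take part in many hits, but we can charge the hits so that no vertex receives many. Consider a hit $e_t=\{u,v\}$. Its endpoint $u=\pi(x)$ is \emph{young} if $j_t(u)d_x\le\xi n$. We \emph{charge} the hit to $u$ if $u$ is young or $v$ is not young, and symmetrically for $v$. Every hit is charged to at least one of its endpoints. Let $\cG_t$ be the event that
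\begin{enumerate}[(i)]
\item no vertex is charged with more than $h$ of the hits up to time $t$; and
\item $\sum_{s\le t}\sum_{x:\,\pi(x)\in e_s}d_x^2\le\kappa n^2$.
\end{enumerate}
These events decrease with $t$, and $\cG_t$ is determined by $\pi$ and the first $t-1$ answers.

A \emph{pinning} $\sigma$ is an injection from a subset of $V(H)$ into $[n]$. Its size is $|\sigma|$, the vertices in its image are \emph{pinned}, and $\pi\supseteq\sigma$ means that $\pi$ extends it. Given pinnings $\rho\subseteq\sigma$, call a hit \emph{muted} if both its endpoints are pinned by $\sigma$, or if it is charged to a vertex pinned by $\sigma$ but not by $\rho$. Let $Z_t^{\rho,\sigma}$ be the product of $1+X_s$ over the unmuted hits $s\le t$, and define
\[
W_{\rho,\sigma}(t)=\E_\pi\big[\one_{\cG_t}Z_t^{\rho,\sigma}\,\big|\,\pi\supseteq\sigma\big].
\]
The next lemma is the main step. The fluctuations of each $W_{\rho,\sigma}$ are controlled by the same quantities with one or two more pinned vertices. Since $p$ is logarithmic, letting the algorithm choose these vertices costs only a constant factor.

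\begin{lemma}[Pinned likelihood ratios]\label{lem:pin}
If $\rho\subseteq\sigma$ and $|\rho|\le h+2$, then
\[
\big\|\big(\max_{t\le q}W_{\rho,\sigma}(t)-1\big)_+\big\|_p\le n^{-\gamma/5}.
\]
\end{lemma}

\begin{proof}
Fix $\rho$ and use downward induction on $|\sigma|$. If $|\sigma|=k$, then every hit is muted and $W_{\rho,\sigma}\le1$. Otherwise, let $\omega$ be the maximum of $W_{\rho,\sigma'}(t)$ over all $t$ and all extensions $\sigma'$ of $\sigma$ by one or two vertices. There are at most $n^4$ such extensions, so the induction hypothesis gives $\|\omega\|_p\le2n^{4/p}=4$.

Let $Y_t$ indicate that $t$ is an unmuted hit. Since $\cG_t\subseteq\cG_{t-1}$,
\[
\one_{\cG_t}Z_t^{\rho,\sigma}\le\one_{\cG_{t-1}}Z_{t-1}^{\rho,\sigma}+X_t\one_{\cG_t}Y_tZ_{t-1}^{\rho,\sigma}.
\]
Hence $W_{\rho,\sigma}(t)\le1+M_t$, where
\[
M_t=\sum_{s\le t}c_sX_s,\qquad c_s=\E_\pi\big[\one_{\cG_s}Y_sZ_{s-1}^{\rho,\sigma}\,\big|\,\pi\supseteq\sigma\big]\ge0 .
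\]
The coefficient $c_s$ depends only on the first $s-1$ answers, so $M_t$ is a $\p_0$-martingale.

If both endpoints of $e_s$ are pinned, then $c_s=0$. Otherwise, split the event that $s$ is a hit according to the extension $\sigma'$ that pins the remaining endpoints. A hit that is muted for $\sigma'$ but not for $\sigma$ either is charged to a new vertex, or joins a new vertex to the image of $\rho$. On $\cG_{s-1}$ there are at most $2h+2(h+2)$ such hits before time $s$, and each has $0\le1+X\le2$. Thus $Z_{s-1}^{\rho,\sigma}\le2^{4h+4}Z_{s-1}^{\rho,\sigma'}$ on this event, and
\[
c_s\le2^{4h+4}\,\omega\;\p_\pi\big(e_s\in\pi(H)\,\big|\,\pi\supseteq\sigma\big).
\]

If exactly one endpoint of $e_s$ is pinned, say $\sigma(x)$, the last probability is at most $2d_x/n$. Consider the times of this kind with $c_s\ne0$. At the last of them, some $\pi\supseteq\sigma$ satisfies~(ii). So the sum of $(2d_x/n)^2$ over these times is at most $4\kappa$.

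If neither endpoint is pinned, the probability is at most $8m/n^2$. By~\eqref{eq:assume} and~\eqref{eq:degrees}, we have $q(8m/n^2)^2\le16\xi^2k^2/n^2\le\kappa$. Altogether,
\[
\Big(\sum_sc_s^2\Big)^{1/2}\le2^{4h+4}\sqrt{5\kappa}\;\omega .
\]
The inequalities of Burkholder~\cite{Burk} and Doob give $\|\max_t|M_t|\|_p\le p\,\|(\sum_s(M_s-M_{s-1})^2)^{1/2}\|_p$ for every martingale starting at zero and every $p\ge2$. Therefore
\[
\big\|\max_t|M_t|\big\|_p=O\big(n^{\gamma/25-\gamma/4}\log n\big)\le n^{-\gamma/5}.
\]
The implied constant is absolute, so the induction closes.
\end{proof}

Write $W_\rho=W_{\rho,\rho}$. For $r\le h+2$, let $\omega_r$ be the maximum of $W_\rho(t)$ over all $t$ and all $\rho$ of size $r$, and let $\omega_r=0$ if $r>k$. There are at most $n^{2r}$ such pinnings, so
\begin{equation}\label{eq:omega}
\|\omega_r\|_p\le2\cdot2^{r/2}.
\end{equation}
Let $I_t(\rho)$ be the product of $1+X_s$ over the hits $s\le t$ with both endpoints pinned by $\rho$. It depends on $\pi$ only through $\rho$, and therefore
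\begin{equation}\label{eq:factor}
\E_\pi[\one_{\cG_t}Z_t\mid\pi\supseteq\rho]=I_t(\rho)W_\rho(t).
\end{equation}

We now show that $\cG_q$ is likely. The factor $I_t(\rho)$ can be exponential in $|\rho|^2$, so we need to average it over the positions of the pinned vertices.

\begin{lemma}\label{lem:count}
Let $J$ be a graph on $[r]$ with $r\le h+1$, and let $a_1,\dots,a_r\ge\xi n^\gamma$. For sets $A_1,\dots,A_r\subseteq[n]$ put
\[
T(J)=\sum_{v_1\in A_1,\dots,v_r\in A_r}\ \prod_{ij\in E(J)}(1+X_{v_iv_j}).
\]
Then $\big\|\max T(J)\big\|_2\le3\prod_ia_i$, where the maximum is over all sets with $|A_i|\le a_i$.
\end{lemma}

\begin{proof}
Consider the event that, for all $U,U'\subseteq[n]$,
\begin{equation}\label{eq:disc}
\Big|\sum_{u\in U,\,v\in U'}X_{uv}\Big|\le\sqrt{|U||U'|(|U|+|U'|)}\,\log^2n .
\end{equation}
By Hoeffding's inequality, a given pair of nonempty sets violates~\eqref{eq:disc} with probability at most $2\exp(-(|U|+|U'|)\log^4n/4)$. By a union bound, the event fails with probability at most $\exp(-\log^4n/4)$. Since always $T(J)\le2^{r^2}\prod_ia_i$, its failure contributes $o(\prod_ia_i)$ to the norm.

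Assume~\eqref{eq:disc}, and let $\eta=4^r\sqrt{2/(\xi n^\gamma)}\log^2n$. We claim that every subgraph $J'$ of $J$ satisfies
\[
T(J')\le(1+\eta)^{|E(J')|}\prod_{i\in V(J')}a_i ,
\]
where $T(J')$ sums only over the variables indexed by $V(J')$. This is clear if $J'$ has no edges. Otherwise pick an edge $ij$, and fix all variables other than $v_i,v_j$ in the difference $T(J')-T(J'-ij)$. The part that involves $v_i$ or $v_j$ is $\sum X_{v_iv_j}f(v_i)g(v_j)$, for some functions $f,g$ with values in $[0,2^r]$. Such a bilinear form is largest when $f$ and $g$ take only the values $0$ and $2^r$, so by~\eqref{eq:disc} it is at most $\eta a_ia_j$. Hence
\[
T(J')\le T(J'-ij)+\eta a_ia_j\,T(J''),
\]
where $J''$ is $J'$ with the vertices $i$ and $j$ deleted. The claim follows by induction on the number of edges. Since $\eta r^2=o(1)$, we get $T(J)\le2\prod_ia_i$.
\end{proof}

\begin{lemma}\label{lem:good}
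We have $\p_1(\cG_q)=1-o(1)$.
\end{lemma}

\begin{proof}
Consider the first time $t$ at which $\cG_t$ fails.

\emph{Condition (ii) fails at that time.} A pinning of size one has $I_t(\rho)=1$. By~\eqref{eq:factor}, \eqref{eq:omega} and~\eqref{eq:degrees},
\[
\E_1\sum_{s\le q}\one_{\cG_{s-1}}\sum_{x:\,\pi(x)\in e_s}d_x^2\le\frac{2q}{n}\sum_xd_x^2\cdot\E_0\,\omega_1\le8\xi^2kn .
\]
In the present case the sum on the left exceeds $\kappa n^2$. By Markov's inequality, this has probability at most $8\xi^2n^{-\gamma/2}$.

\emph{Condition (i) fails at that time.} Then some vertex $u=\pi(x)$ is charged with $r=h+1$ hits $\{u,v_i\}$, where $v_i=\pi(y_i)$ for distinct $y_1,\dots,y_r\in N(x)$. We take a union bound over $t$ and over the pinning $\rho$ that sends $x$ to $u$ and each $y_i$ to $v_i$.

Let $B$ be the event that all the pairs $\{u,v_i\}$ occur among $e_1,\dots,e_t$ and are charged to $u$ if $\pi\supseteq\rho$. It is determined by the first $t-1$ answers. By~\eqref{eq:factor},
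\[
\p_1(\cG_{t-1},\,B,\,\pi\supseteq\rho)\le(2/n)^{r+1}\,\E_0\big[\one_BI_{t-1}(\rho)W_\rho(t-1)\big].
\]
Under $\p_0$, given the first $t-1$ answers, the unqueried entries are independent uniform signs. So we may replace $I_{t-1}(\rho)$ by the product of $1+X_{\rho(e)}$ over all edges $e$ of $H$ within the domain of $\rho$. Bounding each of the $r$ factors at $u$ by $2$, we obtain the upper bound
\begin{equation}\label{eq:witness}
(2/n)^{r+1}\,2^r\,\E_0\Big[\omega_{r+1}\one_B\prod_{i<j:\ y_iy_j\in E(H)}(1+X_{v_iv_j})\Big].
\end{equation}

Fix $t,x,u$ and the $y_i$. On $B$, either $\{u,v_i\}$ is among the first $\xi n/d_x$ queries at $u$, or $j_q(v_i)>\xi n/d_{y_i}$. Thus $v_i$ lies in a random set, not depending on $v_1,\dots,v_r$, of size at most $a(y_i)$, where
\[
a(y)=\frac{\xi n}{d_x}+\frac{2qd_y}{\xi n}\ge\xi n^\gamma,\qquad\qquad
\sum_{y\in N(x)}a(y)\le\xi n+\frac{2q\Lambda}{\xi n}\le3\xi n .
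\]
Sum~\eqref{eq:witness} over the $v_i$, and apply the Cauchy--Schwarz inequality, Lemma~\ref{lem:count} and~\eqref{eq:omega}. Then sum over the $y_i$ and over the at most $n^4$ choices of $(t,x,u)$. The total is at most
\[
n^4\,(2/n)^{r+1}\,2^r\cdot2^{1+(r+1)/2}\cdot3(3\xi n)^r\le24n^3(17\xi)^r\le24/n ,
\]
by the choice of $\xi$ and because $r\ge\gamma\log n/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
Take $c=\xi^2$. The likelihood ratio of the sequence of answers is
\[
\E_\pi Z_q=W_\emptyset(q)+\E_\pi[\one_{\cG_q^c}Z_q].
\]
The total variation distance between its two laws is therefore
\[
\E_0(\E_\pi Z_q-1)_+\le\E_0(W_\emptyset(q)-1)_++\p_1(\cG_q^c)=o(1),
\]
by Lemmas~\ref{lem:pin} and~\ref{lem:good}. So every test has risk at least $1-o(1)$.
\end{proof}

The same estimates rule out finding with this many queries.

\begin{lemma}\label{lem:seed}
Assume~\eqref{eq:assume}. If the algorithm outputs any graph $\wh H$ with at most $k$ vertices, then $\E_1|E(\wh H)\cap E(\pi(H))|=o(m)$.
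\end{lemma}

\begin{proof}
The complement of $\cG_q$ contributes $o(m)$, by Lemma~\ref{lem:good}. An output edge is planted exactly when $\pi$ extends one of $2m$ pinnings of size two, and each of these has $I_q(\rho)\le2$. By~\eqref{eq:factor} and~\eqref{eq:omega}, the event $\cG_q$ contributes at most
\[
\binom k2\frac{2m}{n(n-1)}\cdot2\,\E_0\,\omega_2=O(mk^2/n^2)=o(m).\qedhere
\]
\end{proof}

We turn to the term $nm/\Lambda$, for which~\eqref{eq:assume} is not needed. The idea is that most planted vertices, weighted by degree, could be moved without changing any answer.

\begin{lemma}[Switching]\label{lem:swap}
Suppose that the algorithm outputs a graph $\wh H$ of maximum degree at most $\wh\Delta$. If $k\le n/2$, then
\[
\E_1|E(\wh H)\cap E(\pi(H))|\le\frac{4q\Lambda}{n}+\frac{2m(\wh\Delta+1)}{n}.
\]
If in addition $H$ is $d$-regular and the queries are nonadaptive, the first term may be replaced by $8qdm/n^2$. For arbitrary $k\le n$, the displayed bound holds with $\Lambda$ replaced by $\Delta^2$, where $\Delta$ is the maximum degree of $H$.
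\end{lemma}

\begin{proof}
Add $n-k$ isolated vertices to $H$ and regard $\pi$ as a uniform bijection. Let $V'$ be the set of added vertices for the first two claims, and the set of all $n$ vertices for the last.

Fix a vertex $x$. Choose $x'\in V'$ uniformly and independently, and let $\pi'$ be $\pi$ with the images of $x$ and $x'$ exchanged. Run the algorithm on $G_0\cup\pi(H)$ and on $G_0\cup\pi'(H)$, obtaining $\wh H$ and $\wh H'$. The two runs make the same queries up to and including the first one in the symmetric difference of $\pi(H)$ and $\pi'(H)$. Let $B_x$ be the event that there is such a query.

Exchanging $\pi$ and $\pi'$ preserves their joint law. Hence $\p(B_x)$ is at most twice the probability that the first run queries an edge of $\pi'(H)$ that is not in $\pi(H)$. Such an edge is either $\{\pi(x'),\pi(y)\}$ with $y\in N(x)$, or $\{\pi(x),\pi(y)\}$ with $y\in N(x')$. Since $x'$ is independent of $\pi$ and of the first run,
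\[
\p(B_x)\le\frac{2\,\E[J_x+J_x']}{|V'|},\qquad J_x=\sum_{y\in N(x)}j_q(\pi(y)).
\]
Here $J_x'=\Delta\,j_q(\pi(x))$ in general, and $J_x'=0$ when $V'$ consists of isolated vertices.

Outside $B_x$ the two outputs agree. So for $y\in N(x)$,
\begin{align*}
\p\big(\pi(xy)\in\wh H\big)=\p\big(\pi'(xy)\in\wh H'\big)
&\le\p(B_x)+\p(x'=y)+\p\big(\{\pi(x'),\pi(y)\}\in\wh H\big)\\
&\le\p(B_x)+(\wh\Delta+1)/|V'| .
\end{align*}
Summing over the $2m$ ordered edges and dividing by two gives
\[
\E_1|E(\wh H)\cap E(\pi(H))|\le\frac1{|V'|}\Big(\sum_xd_x\E[J_x+J_x']+m(\wh\Delta+1)\Big).
\]
Now $\sum_xd_xJ_x=\sum_yj_q(\pi(y))\sum_{x\in N(y)}d_x\le2q\Lambda$. Also $\sum_xd_xJ_x'\le2q\Delta^2$ and $\Lambda\le\Delta^2$. For nonadaptive queries, $\E J_x=2qd_x/n$. The three claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:find}(a)]
If $m\le n$, then $q=o(n^2/\Lambda)$ and Lemma~\ref{lem:seed} applies. If $m>n$, then $q=o(nm/\Lambda)$ and Lemma~\ref{lem:swap} applies with $\wh\Delta=k-1=o(n)$. In both cases the output may be any graph with at most $k$ vertices.
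\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}(a)]
Let $F$ have vertex set $V(H)$ and consist of the $\lceil\alpha m\rceil$ edges with the smallest products $d_xd_y$. A vertex $x$ has at most $d_x$ neighbors in $F$, each of degree at most $D_\alpha/d_x$. So $\Lambda(F)\le D_\alpha$, and
\[
\frac{n(n+|E(F)|)}{\Lambda(F)}\ge\alpha q_\alpha .
\]
By the preceding proof applied to $F$, the output contains $o(m)$ edges of $\pi(F)$ in expectation. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Here $D_0=\Lambda=d^2$ and $m=kd/2$, so parts~(a) and~(b) follow from Theorems~\ref{thm:det} and~\ref{thm:find}. The lower bound in~(c) is the nonadaptive case of Lemma~\ref{lem:swap}. For the upper bound, run only Round~3 of the algorithm, with $\cL$ the set of all pairs. This is nonadaptive and makes $O(\theta n^2)=O((n^2/d)\log^4n)$ queries with probability $1-o(1)$.
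\end{proof}

\end{document}
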